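# Zero-Padding in Decentralized Caching with Optimized Placement: Worst-Case Loss Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the decentralized modified coded caching scheme (D-MCCS) can be from optimal after its cache placement has been optimized. We use the model of Deng and Dong: files are large and have arbitrary popularity and size, each user caches a file-dependent fraction of each file at random, and users act independently. Deng and Dong proved that the optimized D-MCCS meets their lower bound on the average rate for at most two active users, and they found the gap small in simulations. We prove that the worst-case ratio of the two is $\ln K-\ln\ln K+O(1)$ for $K$ users. The same holds for the ratio of the optimized D-MCCS to the optimal rate in this model, so the loss is caused by the zero-padded delivery and not by a weak bound. The examples that force this loss have uniform popularity and caches that hold almost the whole database. When the number of users is unrestricted, the supremum of either ratio is exactly $N$ for $N$ files, and it is $\ln\Lambda+O(\ln\ln\Lambda)$ when file sizes differ by a factor of at most $\Lambda\to\infty$. For equal file sizes it is bounded by a constant. Finally, under uniform popularity, the popularity-first and size-aware (PF-SA) placement has worst-case ratio exactly $K$.

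## I. Introduction

Coded caching lowers the load of a shared link by sending messages that serve several users at once [1]. In the decentralized coded caching scheme (D-CCS), users fill their caches at random and without coordination [2]. The D-MCCS omits the messages of the D-CCS that repeated requests make redundant. For files of equal popularity and size, it is exactly optimal among decentralized schemes with uncoded placement [3].

Deng and Dong [4] extended the D-MCCS to nonuniform popularity and size. They assign a caching fraction to each file, pad the unequal subfiles of each message with zeros, and minimize the average rate over the fractions. They also gave a lower bound and proved that the optimized scheme attains it when at most two users are active. On the basis of simulations, they regard the scheme as near-optimal in general. They raised the question of what zero-padding costs, but did not bound this cost for general systems.

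A large loss is not obvious, because the optimizer may give many files the same fraction. To see why this does not help, take two files with sizes $F_1\gg F_2$, many users, and caches that lack only $2\tau\ll F_2$ bits of the database. With equal fractions, nearly all the missing bits belong to the large file, so the rate is about $2\tau$. With clearly different fractions, the missing bits of the two files fall into different messages, and the rate is again about $2\tau$. Yet a rate of about $\tau$ is achievable. We determine how large this effect can become.

### A. Contributions

We compare the globally optimized D-MCCS with the lower bound of [4] and with the optimal rate under the same class of random placements. Each result below holds for both comparisons, and "worst case" means a supremum.

1. For $K$ users, the worst-case ratio is $\ln K-\ln\ln K+O(1)$ (Theorem 1). Thus the optimized D-MCCS is not order-optimal, and the factor by which it can be improved is known up to an additive constant.
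2. For $N$ files and any number of users, the worst-case ratio is exactly $N$ (Theorem 2).
3. For file sizes taken from a finite set $\mathcal F$, and any numbers of files and users, the worst-case ratio lies between $\Delta$ and $\Delta+O(\ln 2\Delta)$, for an explicit quantity $\Delta=\Delta(\mathcal F)$ (Theorem 3). In particular, nonuniform popularity alone costs at most a constant factor.
4. If the PF-SA placement of [4] replaces the optimal one, the worst-case ratio for $K$ users and uniform popularity is exactly $K$ (Proposition 2).

### B. Organization and Notations

Section II reviews earlier work. Sections III and IV give the model and define the loss. Section V constructs good placements for the D-MCCS, and Section VI characterizes the loss. Section VII concludes. Proofs are in the appendices.

*Notations:* A maximum over the empty set is $0$, and $0^0=1$. Constants hidden in $O(\cdot)$ are absolute.

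## II. Related Works

### A. Centralized Caching

For uniform files, the exact tradeoff under uncoded placement was found in [3]. Sahraei, Quinton and Gastpar [5] extended its converse to nonuniform popularity and solved the case of two files. Deng and Dong [6] studied zero-padding in the centralized scheme. They showed that it loses nothing for two users, nor for equal file sizes with distinct requests and popularity-first placement.

### B. Decentralized Caching

*1) Order-optimality:* For equal file sizes, grouping files by popularity gives order-optimality guarantees against converses for arbitrary placement [7], [8]. For unequal sizes, Zhang *et al.* characterized the peak rate within a factor $O(\log K)$ [9], and later within a constant for caches that hold at most a fixed small fraction of the database [10]. The logarithm in [9] is an upper estimate on a gap, whereas ours is a loss that the scheme must incur. Wang *et al.* [11] optimized the zero-padded D-CCS numerically. The closest work to ours is [4].

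*2) Improved delivery:* Several schemes fill padded positions with bits borrowed from other subfiles [12]–[14]. For an arbitrary given placement, standard deliveries can lose a factor linear in $K$ [14]. Such a result does not bound the loss of a scheme that chooses its own placement, which is the subject here.

*3) Techniques:* The delivery in Lemma 5 is the D-CCS combined with a simple random form of bit borrowing. Lemma 2 uses the standard comparison between the best single price and the total value in auction theory (see, e.g., [15]), and our examples follow the equal-revenue distribution that makes this comparison tight. Lemma 3 uses a standard contention-resolution argument for matchings (see, e.g., [16]).

## III. System Model

A server holds $N$ independent, uniformly distributed files and reaches $K$ users over an error-free broadcast link. File $n$ has $BF_n$ bits and each cache holds $BM$ bits. We let $B\to\infty$ with all other parameters fixed and divide all lengths by $B$. Thus $F_n>0$ and $M\in[0,\sum_nF_n]$ are real numbers.

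Independently of the other users, user $k$ is active with probability $p_{\mathrm a,k}$ and, if active, requests file $n$ with probability $p_n$. Let $\mathcal A$ be the set of active users, $A=|\mathcal A|$, $\mathbf d=(d_k)_{k\in\mathcal A}$ the demand vector, and $\mathcal D$ the set of requested files. The expected number of requests for file $n$ is
$$\mu_n\triangleq p_n\sum_{k=1}^Kp_{\mathrm a,k}.$$
An *instance* is a choice of $K$, $N$, $M$, the sizes, the popularity and the activity probabilities.

## IV. The D-MCCS and Its Loss

### A. Decentralized Cache Placement

Each user independently stores a uniformly random fraction $q_n$ of the bits of file $n$. We describe the placement by the missing fractions and missing amounts
$$x_n\triangleq1-q_n,\qquad a_n\triangleq F_nx_n .$$
A placement $\mathbf x\in[0,1]^N$ is feasible if
$$\sum_na_n\ge\sum_nF_n-M.\tag{1}$$
During delivery, the cached positions and the demands are known to all parties.

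### B. Content Delivery

Fix a leader group $\mathcal U\subseteq\mathcal A$ containing one user for each requested file. For every $\mathcal S\subseteq\mathcal A$ that meets $\mathcal U$, the D-MCCS sends one zero-padded XOR. For each $k\in\mathcal S$, this XOR contains the bits of file $d_k$ cached by exactly the active users in $\mathcal S\setminus\{k\}$. The rate is [4]
$$R_{\rm MCCS}(\mathbf d;\mathbf x)=\sum_{\mathcal S\subseteq\mathcal A:\ \mathcal S\cap\mathcal U\ne\emptyset}\ \max_{k\in\mathcal S}\ a_{d_k}q_{d_k}^{|\mathcal S|-1}x_{d_k}^{A-|\mathcal S|}.\tag{2}$$

### C. Problem Formulation

Let $R_{\rm opt}(\mathbf d;\mathbf x)$ be the infimum of the rates of all deliveries, linear or not, with vanishing error probability. Define also
$$R_{\rm lb}(\mathbf d;\mathbf x)\triangleq\max_\pi\sum_{i=1}^{|\mathcal D|}F_{\pi(i)}x_{\pi(i)}^{\,i},\tag{3}$$
where $\pi$ ranges over the orderings of $\mathcal D$. This is the bound of [4], simplified by the identity $\sum_s\binom{A-i}{s}q^sx^{A-s}=x^i$ for $q+x=1$.

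For each of the three rates, $\bar R(\mathbf x)$ denotes the expectation over $(\mathcal A,\mathbf d)$, and $\bar R^*$ denotes its infimum over feasible $\mathbf x$. Thus $\bar R^*_{\rm MCCS}$ and $\bar R^*_{\rm lb}$ are the values of problems P0 and P3 in [4]. By [4, Theorem 1] and the validity of the D-MCCS,
$$\bar R^*_{\rm lb}\le\bar R^*_{\rm opt}\le\bar R^*_{\rm MCCS}.$$

**Definition 1.** For an instance with $\bar R^*_{\rm lb}>0$, the *loss* and the *gap* of the optimized D-MCCS are
$$\rho\triangleq\bar R^*_{\rm MCCS}/\bar R^*_{\rm opt},\qquad\rho_{\rm lb}\triangleq\bar R^*_{\rm MCCS}/\bar R^*_{\rm lb}.$$

We consider only such instances. Since $\rho\le\rho_{\rm lb}$, we bound $\rho_{\rm lb}$ from above and $\rho$ from below.

## V. Cache Placement Construction

We start from a placement that minimizes the lower bound, divide the files into groups, and modify the placement in each group. No modification decreases the total missing amount of its group, so (1) is preserved.

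### A. File-Group-Based Rate Bounds

For a set $\mathcal B$ of files, let $R_{\mathcal B}(\mathbf d;\mathbf x)$ be the expression (2) with the maximum restricted to users $k$ with $d_k\in\mathcal B$. It depends only on the placement of the files in $\mathcal B$. For any partition $\mathcal B_1,\mathcal B_2,\dots$ of the files,
$$R_{\rm MCCS}\le\sum_jR_{\mathcal B_j}.\tag{4}$$
We call $R_{\mathcal B}$ the *cost* of $\mathcal B$.

**Lemma 1.** Let $\alpha_{\mathcal B}=\max_{n\in\mathcal B\cap\mathcal D}a_n$.

(a) If $x_n\in\{0,\xi\}$ for all $n\in\mathcal B$, where $\xi<1$, then $R_{\mathcal B}\le\alpha_{\mathcal B}/(1-\xi)$.

(b) If $x_n\le1/K$ for all $n\in\mathcal B$, then $R_{\mathcal B}\le e\,\alpha_{\mathcal B}$.

(c) If $x_n=1$ for all $n\in\mathcal B$, then $R_{\mathcal B}=\sum_{n\in\mathcal B\cap\mathcal D}F_n$.

(d) For every placement, $R_{\mathcal B}\le\sum_{k\in\mathcal A:\,d_k\in\mathcal B}a_{d_k}$.

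*Proof:* See Appendix A.

### B. Heavily Cached Files

**Definition 2.** The *diversity* of a set $\mathcal Y=\{\xi_1<\dots<\xi_r\}$ of positive numbers is
$$\Delta(\mathcal Y)\triangleq\sum_{j=1}^r\Big(1-\frac{\xi_{j-1}}{\xi_j}\Big),\qquad\xi_0\triangleq0 .$$

Since $1-s\le\ln(1/s)$,
$$1\le\Delta(\mathcal Y)\le1+\ln(\xi_r/\xi_1).\tag{5}$$
The diversity depends only on consecutive ratios, so it is unchanged by the map $\xi\mapsto\tau/\xi$ for $\tau>0$. Adding a point cannot decrease it, because $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$.

The next lemma gives a group one common missing fraction, while some of its files are cached completely.

**Lemma 2.** Let $0<y_n\le\beta$ for $n\in\mathcal B$. Suppose that $\Delta(\{y_n:n\in\mathcal B\})\le C$ and $C\beta<1$. Then there is a placement $\mathbf x'$ on $\mathcal B$ with $\sum_{n\in\mathcal B}F_nx'_n\ge\sum_{n\in\mathcal B}F_ny_n$ such that, for every demand,
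$$R_{\mathcal B}(\mathbf d;\mathbf x')\le\frac{C}{1-C\beta}\max_{n\in\mathcal B\cap\mathcal D}F_ny_n .$$

*Proof:* See Appendix A.

### C. Lightly Cached Files

Files of which less than half is cached contribute only a constant to the gap, whatever their sizes and popularity.

**Lemma 3.** Let $\mathbf x$ be any placement and $\mathcal B=\{n:x_n>1/2\}$. There are $x_n'\in[x_n,1]$, $n\in\mathcal B$, such that
$$E[R_{\mathcal B}(\mathbf d;\mathbf x')]\le96\,\bar R_{\rm lb}(\mathbf x).$$

*Proof:* See Appendix B.

## VI. Worst-Case Loss of the Optimized D-MCCS

### A. Lower Bound for the D-MCCS

When all users are active, the missing bits of file $n$ travel mostly in messages that exclude about $(K-1)x_n$ users. Files therefore share messages efficiently only if their missing fractions are close or very small. In the first case, their missing amounts are nearly proportional to their sizes. This gives a bound for all placements at once.

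**Lemma 4.** Let all $K\ge2$ users be active, and let $\Pr(n\in\mathcal D)\ge P$ for every $n$. Suppose that $h>0$ and $1/6\ge\delta_1\ge\dots\ge\delta_N>0$ satisfy
$$h\sum_{m=n}^NF_m\le(1-3\delta_n)F_n,\qquad n=1,\dots,N.\tag{6}$$
Then every placement satisfies
$$\bar R_{\rm MCCS}(\mathbf x)\ge Ph\Big(\sum_na_n-\frac4{K-1}\sum_n\frac{F_n}{\delta_n^3}\Big).\tag{7}$$

*Proof:* See Appendix C.

### B. Delivery with Equalized Subfiles

The server can avoid the mismatch by ignoring some cached copies.

**Lemma 5.** If $x_n\le\epsilon<1$ for all $n\in\mathcal D$, then
$$R_{\rm opt}(\mathbf d;\mathbf x)\le\frac1{1-\epsilon}\max_{n\in\mathcal D}a_n .$$
In particular, if $M=\sum_nF_n-N\tau$ with $0<\tau<F_{\min}\triangleq\min_nF_n$, then
$$\bar R^*_{\rm opt}\le\frac{\tau}{1-\tau/F_{\min}}.\tag{8}$$

*Proof:* See Appendix D.

The two lemmas give a loss for any fixed database.

**Proposition 1.** Fix sizes $F_1\ge\dots\ge F_N$ and a popularity with all $p_n>0$. Let $H=\max_n\sum_{m\ge n}F_m/F_n$, and let $M=\sum_nF_n-N\tau$ with $0<\tau<F_N$. If all users are active, then
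$$\liminf_{K\to\infty}\rho\ \ge\ \Big(1-\frac\tau{F_N}\Big)\frac NH .$$

*Proof:* See Appendix D.

**Remark 1.** The ten-file database simulated in [4] has sizes $0.1,0.2,\dots,1$ kbit, so $H=11/2$. On this database, with enough users and nearly full caches, the loss exceeds any number below $20/11$.

### C. Worst-Case Loss Characterization

**Theorem 1.** For all sufficiently large $K$, the suprema over instances with $K$ users satisfy
$$\ln K-\ln\ln K-22\ \le\ \sup\rho\ \le\ \sup\rho_{\rm lb}\ \le\ \ln K-\ln\ln K+111 .$$
The first inequality holds already for an instance with uniform popularity, all users active, and at most $\ln^2K$ files.

*Proof:* See Appendix E.

The leading terms are the logarithmic length of the interval $[1/K,\,1/\ln K]$. Files with smaller missing fractions share messages without any adjustment. Files with larger missing fractions raise the lower bound enough to pay for their cost.

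**Theorem 2.** Every instance satisfies $\rho_{\rm lb}\le\min\{N,K\}$. Over instances with $N$ files and any number of users, $\sup\rho=\sup\rho_{\rm lb}=N$.

*Proof:* See Appendix F.

Hence the optimality of the D-MCCS for two users has no counterpart for two files. The next theorem shows that the growth of the loss is governed by the diversity of the file sizes.

**Theorem 3.** Let $\mathcal F$ be a finite set of positive numbers and $\Delta=\Delta(\mathcal F)$. Over instances with all file sizes in $\mathcal F$, and any numbers of files and users,
$$\Delta\ \le\ \sup\rho\ \le\ \sup\rho_{\rm lb}\ \le\ \Delta+O(\ln2\Delta).$$

*Proof:* See Appendix G.

Equal sizes have $\Delta=1$, and fine geometric progressions approach the upper bound in (5). This gives the following consequence.

**Corollary 1.** For equal file sizes and arbitrary popularity, $\rho_{\rm lb}$ is at most an absolute constant. Over instances with $\max_nF_n/\min_nF_n\le\Lambda$, both suprema are $\ln\Lambda+O(\ln\ln\Lambda)$ as $\Lambda\to\infty$.

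**Remark 2.** A large loss requires files that are almost fully cached. Suppose that a minimizer of $\bar R_{\rm lb}$ has all $x_n\ge\epsilon$. Round each $x_n\le1/2$ up to a power of two. Lemmas 1(a) and 3 then give $\rho_{\rm lb}\le96+4\log_2(1/\epsilon)$.

**Remark 3.** The lower bounds in Theorems 1–3 also apply to the optimized zero-padded D-CCS, which sends every message of the D-MCCS. They apply to peak rates as well, since the delivery behind (8) meets that bound for every demand.

### D. The PF-SA Cache Placement

The PF-SA strategy [4] sorts the files by decreasing popularity, breaking ties by decreasing size. It caches the fraction $M/\sum_{n\le N_1}F_n$ of each of the first $N_1$ files and nothing else. Among the $N_1$ with $\sum_{n\le N_1}F_n\ge M$, it chooses the one with the lowest average D-MCCS rate. Call this rate $\bar R_{\text{PF-SA}}$.

**Proposition 2.** Over instances with $K$ users and uniform popularity,
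$$\sup\frac{\bar R_{\text{PF-SA}}}{\bar R^*_{\rm opt}}=\sup\frac{\bar R_{\text{PF-SA}}}{\bar R^*_{\rm lb}}=K .$$

*Proof:* See Appendix H.

## VII. Conclusion and Discussion

Within the random placement model of [4], the optimized D-MCCS can be improved by a factor of $\ln K-\ln\ln K+O(1)$ in the worst case, and by no more. The loss comes from heavily cached files of many different sizes. A better placement algorithm cannot remove it, but on our examples a small change in the delivery does.

These results do not conflict with the theorems or simulations of [4], whose simulated systems have at most ten users. They show that the observed near-optimality does not extend to all systems. We have not optimized the additive constants, and Theorem 1 is informative only for very large $K$. The exact worst-case loss for small $K\ge3$, and the best constant for equal file sizes, are not determined here.

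## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* For (a), files with $x_n=0$ contribute nothing, and
$$\sum_{\emptyset\ne\mathcal S\subseteq\mathcal A}(1-\xi)^{|\mathcal S|-1}\xi^{A-|\mathcal S|}\le\frac1{1-\xi}.$$
For (b), the term of $\mathcal S$ is at most $\alpha_{\mathcal B}K^{-(A-|\mathcal S|)}$. These terms sum to at most $\alpha_{\mathcal B}(1+1/K)^A\le e\,\alpha_{\mathcal B}$. For (c), only the sets consisting of a single leader contribute. For (d), replace the maximum by a sum and use $\sum_{\mathcal S\ni k}q^{|\mathcal S|-1}x^{A-|\mathcal S|}=1$ for $q+x=1$. ∎

*Lemma 2.* Let $\xi_1<\dots<\xi_r$ be the distinct values of the $y_n$, and let
$$\Phi(\xi)=\sum_{n\in\mathcal B:\,y_n\ge\xi}F_n.$$
Choose $\xi\in\{\xi_1,\dots,\xi_r\}$ to maximize $\xi\Phi(\xi)$. Then
$$\sum_{n\in\mathcal B}F_ny_n=\sum_{j=1}^r\Big(1-\frac{\xi_{j-1}}{\xi_j}\Big)\xi_j\Phi(\xi_j)\le C\xi\Phi(\xi).$$
Set $x_n'=C\xi$ if $y_n\ge\xi$, and $x'_n=0$ otherwise. The total missing amount is $C\xi\Phi(\xi)$, as required. Since $F_nx_n'\le CF_ny_n$ and $C\xi\le C\beta<1$, Lemma 1(a) gives the cost bound. ∎

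## Appendix B: Proof of Lemma 3

Choose an integer $I>N$ such that $I\ge1/q_n$ whenever $q_n>0$. Consider the linear program
$$V=\max_{z\ge0}\ \sum_{n=1}^N\sum_{i=1}^Iz_{n,i}F_nx_n^i\quad\text{s.t.}\quad\sum_iz_{n,i}\le\min\{1,\mu_n\},\quad\sum_nz_{n,i}\le1 .$$

*Step 1: $V\le3\bar R_{\rm lb}(\mathbf x)$.* Let $z$ be optimal. Each active user that requests file $n$ independently makes at most one *claim*, choosing $(n,i)$ with probability $z_{n,i}/\mu_n$. The expected number of claims equal to $(n,i)$ is $z_{n,i}$.

Two claims conflict if they share the file $n$ or the position $i$. Order the users uniformly at random, and accept a claim if it precedes all claims in conflict with it.

Condition on a given user making the claim $(n,i)$, and let $Y$ be the number of conflicting claims. By independence of the users,
$$E[Y]\le\sum_{i'}z_{n,i'}+\sum_{n'}z_{n',i}\le2.$$
By Jensen's inequality, the claim is accepted with probability $E[1/(1+Y)]\ge1/3$. If $(n,i)$ has weight $F_nx_n^i$, the accepted claims therefore have expected total weight at least $V/3$.

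The accepted claims assign distinct requested files to distinct positions. Moving these files to positions $1,2,\dots$ in the same order cannot decrease the weight. Hence their total weight is at most (3), which proves Step 1.

*Step 2: Duality.* There are $u_n,v_i\ge0$ with
$$F_nx_n^i\le u_n+v_i\ \text{ for all }n,i,\qquad\sum_n\min\{1,\mu_n\}u_n+\sum_iv_i\le V.\tag{9}$$
Since $I>N$, some position constraint is slack, so some $v_i$ is zero by complementary slackness. Replacing $v_i$ by $\min_{j\le i}v_j$ preserves (9), because $x_n^i$ is nonincreasing in $i$. We may thus assume $v_1\ge\dots\ge v_I=0$.

*Step 3: Rounding.* For $n\in\mathcal B$ with $F_n\le4u_n$, set $x'_n=1$. This includes every file with $q_n=0$, by (9) with $i=I$. Since $\Pr(n\in\mathcal D)\le\min\{1,\mu_n\}$, Lemma 1(c) bounds the expected cost of these files by $4\sum_n\min\{1,\mu_n\}u_n$.

Put each remaining $n\in\mathcal B$ in the group $j\ge1$ for which $2^{-j-1}<q_n\le2^{-j}$, and let $i_j=2^{j-1}\le I$. Then $x_n^{i_j}\ge1-i_jq_n\ge1/2$, so (9) gives $F_n\le2u_n+2v_{i_j}$. As $F_n>4u_n$, it follows that $F_n<4v_{i_j}$.

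Set $x_n'=1-2^{-j-1}\ge x_n$. By Lemma 1(a), a nonempty group $j$ costs at most
$$2^{j+1}\cdot4v_{i_j}=16\,i_jv_{i_j}\le32\sum_{i_j/2<i\le i_j}v_i .$$
These ranges of $i$ are disjoint. The total expected cost is therefore at most $32V\le96\bar R_{\rm lb}(\mathbf x)$. ∎

## Appendix C: Proof of Lemma 4

Let $t_n=(K-1)x_n$, and call file $n$ *concentrated* if $t_n\ge4/\delta_n^3$. Every other file satisfies
$$a_n\le\frac{4F_n}{(K-1)\delta_n^3}.\tag{10}$$

For a concentrated file, define the window $\mathcal J_n=[t_ne^{-\delta_n},t_ne^{\delta_n}]$. Let $Z_n$ be binomial with parameters $K-1$ and $x_n$. Its mean is $t_n$ and its variance is at most $t_n$. Both ends of the window are at distance at least $t_n\delta_n/2$ from $t_n$, so Chebyshev's inequality gives
$$\Pr(Z_n\notin\mathcal J_n)\le\frac4{t_n\delta_n^2}\le\delta_n.\tag{11}$$

Scan the concentrated files in increasing order of index. Select a file if its window is disjoint from all previously selected windows, and let $\mathcal C$ be the set of selected files. Assign each concentrated file $m$ to some $c\in\mathcal C$ with $c\le m$ and $\mathcal J_m\cap\mathcal J_c\ne\emptyset$. A selected file is assigned to itself.

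If $m$ is assigned to $c$, then $x_m\le e^{\delta_m+\delta_c}x_c\le e^{2\delta_c}x_c$. By (6),
$$h\sum_{m\text{ assigned to }c}a_m\le e^{2\delta_c}x_c\,h\sum_{m\ge c}F_m\le e^{2\delta_c}(1-3\delta_c)a_c\le(1-\delta_c)a_c.\tag{12}$$
The last step uses $1-3\delta\le(1-\delta)(1-2\delta)\le(1-\delta)e^{-2\delta}$.

Now fix a demand. For $c\in\mathcal C\cap\mathcal D$, consider the sets $\mathcal S$ that contain the leader of file $c$ and satisfy $K-|\mathcal S|\in\mathcal J_c$. All of them occur in (2), and they contribute at least
$$a_c\sum_{t\in\mathcal J_c\cap\{0,\dots,K-1\}}\binom{K-1}tx_c^tq_c^{K-1-t}\ge(1-\delta_c)a_c,$$
by (11). Different $c$ use different sets $\mathcal S$, because their windows are disjoint. Taking expectations,
$$\bar R_{\rm MCCS}(\mathbf x)\ge P\sum_{c\in\mathcal C}(1-\delta_c)a_c .$$
Combining this with (12) and (10) gives (7). ∎

## Appendix D: Proofs of Lemma 5 and Proposition 1

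*Lemma 5.* For each active user $k$ and each bit of file $d_k$ that it lacks, form a list of users. Every other active user that caches the bit joins the list independently with probability $(1-\epsilon)/q_{d_k}\le1$. Overall, each other active user is on the list with probability $1-\epsilon$, independently of the others.

Let $V_{k,\mathcal T}$ consist of the missing bits of user $k$ whose list is $\mathcal T$. By the law of large numbers, its normalized length tends in probability to
$$a_{d_k}(1-\epsilon)^{|\mathcal T|}\epsilon^{A-1-|\mathcal T|}.$$
The lists do not depend on the file contents. A good choice of them can therefore be fixed in advance as a function of the cached positions and the demand.

For every nonempty $\mathcal S\subseteq\mathcal A$, send $\bigoplus_{k\in\mathcal S}V_{k,\mathcal S\setminus\{k\}}$, padded if necessary. Each $k\in\mathcal S$ caches all terms other than its own, so every user recovers its missing bits. The sum in the proof of Lemma 1(a) bounds the rate by $\max_{n\in\mathcal D}a_n/(1-\epsilon)$.

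For (8), take $x_n=\tau/F_n$ and $\epsilon=\tau/F_{\min}$. In this case all terms of a message have the same normalized length. ∎

*Proposition 1.* Fix $\delta\in(0,1/6]$. Condition (6) holds with $\delta_n=\delta$ and $h=(1-3\delta)/H$. Every feasible placement has $\sum_na_n\ge N\tau$. As $K\to\infty$, we have $P=1-(1-\min_np_n)^K\to1$, and the subtracted term in (7) tends to zero. Thus
$$\liminf_{K\to\infty}\bar R^*_{\rm MCCS}\ge(1-3\delta)N\tau/H.$$
Let $\delta\to0$ and apply (8). ∎

## Appendix E: Proof of Theorem 1

Write $\ell=\ln K$, and let $K$ be sufficiently large.

### 1) Upper bound

Let $\mathbf x$ be a feasible minimizer of $\bar R_{\rm lb}$. For each demand, put
$$\alpha=\max_{n\in\mathcal D}a_n,\qquad\eta=R_{\rm lb}(\mathbf d;\mathbf x)-\alpha\ge0 .$$
If $\mathcal D\ne\emptyset$, let $n^*\in\mathcal D$ attain $\alpha$. Placing $n^*$ first and $n$ second in (3) shows that
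$$a_nx_n\le\eta,\qquad n\in\mathcal D\setminus\{n^*\}.\tag{13}$$

Choose the integer $J$ with $\ell/32<2^J\le\ell/16$. We treat five ranges of $x_n$.

*Range 1: $x_n\le1/K$.* Keep the placement. By Lemma 1(b), the cost is at most $e\alpha$.

*Range 2: $1/K<x_n\le\ell^{-2}$.* By (5), Lemma 2 applies with $y_n=x_n$, $\beta=\ell^{-2}$ and $C=1+\ell-2\ln\ell\le\ell$. The cost is at most
$$\frac{C\alpha}{1-1/\ell}\le(\ell-2\ln\ell+3)\alpha .$$

*Range 3: $\ell^{-2}<x_n\le2^{-J}$.* Lemma 2 applies with $y_n=x_n$, $\beta=32/\ell$ and $C=1+\ln(32\ell)$. Since $C^2\beta\to0$, the cost is at most $(C+o(1))\alpha\le(\ln\ell+5)\alpha$.

*Range 4: $2^{-J}<x_n\le1/2$.* For $j=1,\dots,J-1$, group the files with $2^{-j-1}<x_n\le2^{-j}$ and set $x_n'=2^{-j}$. By Lemma 1(a), a group costs at most four times the largest original $a_n$ among its requested files. The group containing $n^*$, if there is one, costs at most $4\alpha$. By (13), any other group $j$ costs at most $4\cdot2^{j+1}\eta$. The total is at most
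$$4\alpha+2^{J+3}\eta\le4\alpha+\ell\eta/2 .$$

*Range 5: $x_n>1/2$.* By Lemma 3, the expected cost is at most $96\bar R^*_{\rm lb}$.

The new placement is feasible and does not depend on the demand. Since $\ell/2\le\ell-\ln\ell$, Ranges 1–4 together cost at most
$$(\ell-\ln\ell+15)(\alpha+\eta)=(\ell-\ln\ell+15)R_{\rm lb}(\mathbf d;\mathbf x).$$
Taking expectations in (4) gives $\rho_{\rm lb}\le\ell-\ln\ell+111$.

### 2) Lower bound

Let all users be active and the popularity be uniform. Set
$$h=1/\ell,\qquad N=\lfloor\ell(\ell-\ln\ell-20)\rfloor,\qquad\delta_n=\tfrac16e^{-nh/6},\qquad\gamma_n=\frac h{1-3\delta_n}.$$
Define the file sizes by
$$G_1=e^{-10}K\ell,\qquad F_n=\gamma_nG_n,\qquad G_{n+1}=G_n-F_n,$$
and let $M=\sum_nF_n-N$.

Since $h\le\gamma_n\le2h\le1/2$, all $G_n$ are positive. Hence $\sum_{m\ge n}F_m\le G_n=F_n/\gamma_n$, which is (6).

*The optimal rate.* We use $\ln(1-\gamma)\ge-\gamma-\gamma^2$ for $0\le\gamma\le1/2$, and $\gamma_m\le h(1+6\delta_m)$. For $n\le N$, these give
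$$\ln\frac{G_n}{G_1}\ge-Nh-h\sum_{m\ge1}e^{-mh/6}-4h^2N\ge-Nh-10 .$$
Therefore $F_n\ge hG_n\ge Ke^{-20-Nh}\ge\ell$. By (8) with $\tau=1$,
$$\bar R^*_{\rm opt}\le\frac1{1-1/\ell}.\tag{14}$$

*The rate of the D-MCCS.* We have $F_n\le2hG_1e^{-(n-1)h}\le3e^{-10}Ke^{-nh}$. Consequently,
$$\frac{4h}{K-1}\sum_n\frac{F_n}{\delta_n^3}\le8\cdot3\cdot216\,e^{-10}\,h\sum_{n\ge1}e^{-nh/2}\le10368\,e^{-10}<\frac12 .$$
Every feasible placement has $\sum_na_n\ge N$. Since $N\le\ell^2$, each file is requested with probability at least $1-e^{-K/\ell^2}$. Lemma 4 now gives
$$\bar R^*_{\rm MCCS}\ge\big(1-e^{-K/\ell^2}\big)\big(hN-\tfrac12\big)\ge\ell-\ln\ell-20.5-o(1).$$
Together with (14), this yields $\rho\ge\ell-\ln\ell-22$. ∎

## Appendix F: Proof of Theorem 2

Fix a placement and a demand. Let $r=|\mathcal D|$ and number the leaders $1,\dots,r$. For $q+x=1$, the sum of $q^{|\mathcal S|-1}x^{A-|\mathcal S|}$ over the sets whose first leader is $i$ equals $x^{i-1}$. Bounding the maximum in (2) by a sum over all requested files gives
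$$R_{\rm MCCS}(\mathbf d;\mathbf x)\le\sum_{n\in\mathcal D}\sum_{i=1}^rF_nx_n^i .$$
The right side is the sum of the objective in (3) over the $r$ cyclic shifts of one ordering. It is thus at most $rR_{\rm lb}(\mathbf d;\mathbf x)$, and $r\le\min\{N,K\}$.

For the lower bound, apply Proposition 1 with $F_n=\theta^n$ and $0<\theta<1$, so that $H\le1/(1-\theta)$. Let $\tau\to0$ and then $\theta\to0$. ∎

## Appendix G: Proof of Theorem 3

### 1) Lower bound

Write $\mathcal F=\{f_1<\dots<f_r\}$ and $f_0=0$. For an integer $T\ge1$, take $\lceil T(1-f_{j-1}/f_j)\rceil$ files of size $f_j$. Then $N\ge T\Delta$. The files of size at most $f_j$ have total size at most $(T+r)f_j$, so $H\le T+r$. Apply Proposition 1, and let $\tau\to0$ and then $T\to\infty$.

### 2) Upper bound

Let $\mathbf x$ be a feasible minimizer of $\bar R_{\rm lb}$, and put
$$L=\bar R^*_{\rm lb},\qquad\lambda=\ln2\Delta,\qquad\kappa=\frac1{1-e^{-\lambda}}=\frac1{1-1/(2\Delta)}\le1+\frac1\Delta .$$
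Let $\nu(t)=\sum_{n:\,a_n>t}\mu_n$ and $\alpha=\max_{n\in\mathcal D}a_n$. Independence of the users gives $\Pr(\alpha>t)\ge1-e^{-\nu(t)}$. By concavity, $\min\{s,\lambda\}\le\lambda\kappa(1-e^{-s})$ for all $s\ge0$. Since $E[\alpha]\le L$,
$$\int_0^\infty\min\{\nu(t),\lambda\}\,dt\le\lambda\kappa L.\tag{15}$$
Let $\tau=\min\{t\ge0:\nu(t)\le\lambda\}$. The integrand equals $\lambda$ on $[0,\tau)$, so $\tau\le\kappa L$.

Set $J=\lceil\log_2(2\Delta^2)\rceil$ and $\beta=2^{-J}$. By Lemma 3, the files with $x_n>1/2$ have expected cost at most $96L$ after rounding. We divide the other files into three classes.

*Class 1: $a_n>\tau$.* Keep the placement. By Lemma 1(d) and (15), the expected cost is at most
$$\sum_{n:\,a_n>\tau}\mu_na_n=\int_0^\infty\nu(\max\{t,\tau\})\,dt\le\lambda\kappa L .$$

If $\tau=0$, all remaining files have $a_n=0$ and cost nothing. Otherwise, put $y_n=\tau/F_n\ge x_n$ for each remaining file.

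*Class 2: $a_n\le\tau$ and $y_n\le\beta$.* By the properties stated after Definition 2, these $y_n$ have diversity at most $\Delta$. Also $\Delta\beta\le1/(2\Delta)$. Lemma 2 with $C=\Delta$ gives cost at most $\kappa\Delta\tau$.

*Class 3: $a_n\le\tau$ and $y_n>\beta$.* Let $x_n'$ be the smallest element of $\{2^{-1},\dots,2^{-J}\}$ that is at least $x_n$. Then $x_n'\le\max\{2x_n,\beta\}\le2y_n$, so $F_nx'_n\le2\tau$. By Lemma 1(a), each of the $J$ resulting groups costs at most $4\tau$.

The new placement is feasible. Adding the costs and using $\tau\le\kappa L$, we obtain
$$\rho_{\rm lb}\le96+\kappa\lambda+\kappa^2\Delta+4\kappa J\le\Delta+99+2\lambda+8J=\Delta+O(\ln2\Delta).$$
This completes the proof. ∎

## Appendix H: Proof of Proposition 2

Let $D=\sum_nF_n-M$. The choice $N_1=N$ has $\sum_na_n=D$, so Lemma 1(d) gives
$$\bar R_{\text{PF-SA}}\le\frac DN\sum_kp_{\mathrm a,k}.$$
For any feasible placement, $R_{\rm lb}\ge a_{d_k}$ whenever user $k$ is active. Hence $\bar R^*_{\rm lb}\ge(D/N)\max_kp_{\mathrm a,k}$, and both ratios are at most $K$.

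For the lower bound, let all users be active. Take $F_1=N^2$, $F_2=\dots=F_N=1$, $\tau=1/(2N)$ and $M=\sum_nF_n-N\tau$. Since $N\tau<1$, only $N_1=N$ is admissible, and it gives
$$a_1=\frac{N^3\tau}{N^2+N-1}.$$
The rate is at least $a_1$ whenever file $1$ is requested. For fixed $K$ and $N\to\infty$,
$$\bar R_{\text{PF-SA}}\ge\big(1-(1-1/N)^K\big)a_1=(K-o(1))\tau .$$
By (8), $\bar R^*_{\rm opt}\le\tau/(1-\tau)$, so the ratio tends to $K$. ∎
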